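# Standard Quadratic Optimization Problems Without Inefficient Local Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a quadratic optimization problem (QP) with rational data over a non-empty polytope given by $m$ inequalities. We construct in polynomial time a standard QP in at most $32m+5$ variables which has the same optimal value and in which every local solution is global. A linear map sends these solutions onto the global solutions of the given problem. For feasible 0–1 linear programs the correspondence can be made one-to-one, with all local solutions strict. In particular, a graph with $n$ nodes and rational weights has a standard QP in $12n+7$ variables whose local solutions correspond exactly to its maximum weight cliques. Hence finding a local solution is NP-hard even if there is only one. The main tool is an exact quadratic penalty which needs no nondegeneracy assumption. It also yields a standard QP in at most $2m+1$ variables which reproduces all local solutions of the given QP. The forms without inefficient local solutions still have non-optimal Karush-Kuhn-Tucker points, and these cannot be avoided in general unless NP = coNP.

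**Key words:** Copositivity, Exact penalty, Local and global optimality, Maximum weight clique, Quadratic programming

## 1. Introduction

Let $A$ be a symmetric $n\times n$ matrix, and let $\Delta=\{z\in\mathbb R^n: z\ge o,\ e'z=1\}$, where $e$ is the vector of ones, $o$ is the zero vector, and a prime denotes transposition. The problem

$$z'Az\to\max!\qquad\text{subject to } z\in\Delta \tag{1.1}$$

is called a standard QP of order $n$. Since $e'z=1$, every quadratic function on $\Delta$ can be written as a quadratic form, and every affine map on $\Delta$ as a linear one.

Bomze [3] proposed (1.1) as a common format for non-convex quadratic optimization. Two concerns run through that paper. One is to reach this format exactly, so that local solutions keep their meaning. The other is to deal with *inefficient* local solutions, that is, those which are not global. We show that both can be settled by the choice of $A$, for every QP with rational data over a non-empty polytope. If the polytope has $m$ inequality constraints, one can compute in polynomial time

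* a standard QP of order at most $2m+1$ whose Karush-Kuhn-Tucker (KKT) points, local solutions and global solutions are mapped linearly onto those of the given problem (Theorem 3);
* a standard QP of order at most $32m+5$ whose local solutions are all global, and are mapped linearly onto the global solutions of the given problem (Theorem 6).

Both have the original optimal value. Neither requires a constraint qualification, strict complementarity or isolated solutions.

The usual exact passage from a polytope to the simplex uses one variable per vertex [4, 19], so its order can be exponential in $m$. Burer's completely positive reformulation [5] has polynomial size, but keeps the linear constraints and concerns global solutions. Ghosh and Hollender [9] transfer approximate KKT points from a box to the simplex. For the clique problem, the Motzkin–Straus program [16] was extended to weights in [10] and regularized in [2, 3, 12], so that local solutions correspond to *maximal* cliques. In Theorem 7 below they correspond to *maximum weight* cliques.

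These results do not make global optimization tractable. The difficulty moves into degenerate KKT points, which are not local solutions but at which an improving direction is hard to find.

Section 2 gives a condition under which a quadratic penalty is exact. Section 3 shows how to meet this condition for an arbitrary QP over a polytope. Section 4 removes the inefficient local solutions. Section 5 treats 0–1 programs and cliques, answers a question of Pardalos and Vavasis [18], and explains why degenerate KKT points must remain.

## 2. An exact quadratic penalty

Throughout, data are rational, norms are Euclidean, and *computable* means computable in polynomial time from the data. Computable constants have polynomial encoding length but may be exponentially large. A point $x$ of a polyhedron $M$ is a KKT point of $f$ on $M$ if $\nabla f(x)'(y-x)\le0$ for all $y\in M$. We use two classical facts.

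**(F1)** A KKT point $x$ of a quadratic function $f$ with Hessian $Q$ is a local solution if and only if $d'Qd\le0$ for all feasible directions $d$ with $\nabla f(x)'d=0$ [6, 15]. These directions form the *critical cone*.

**(F2)** For a finite list of rational linear equations and inequalities there is a computable $H\ge1$ with the following property. Suppose a point violates no constraint of some subsystem by more than $\varepsilon$. If $\varepsilon<1/H$, the subsystem is solvable. Whenever it is solvable, it has a solution within distance $H\varepsilon$ of that point. This is Hoffman's bound [11] together with the usual determinant estimates [20, Chapter 10].

The first lemma describes a convenient way to leave a KKT point. Equations are regarded here as pairs of inequalities.

**LEMMA 1.** *Let $\bar x$ be a KKT point, with multiplier $w$, of a quadratic function $f$ with Hessian $Q$ on $\{x: Dx\le h\}$. Suppose that $\bar x$ is not a local solution. Then there are a unit vector $d$ in the critical cone with $\rho=d'Qd>0$ and a vector $\omega$ such that the following holds for all small $\theta>0$. The point $\bar x+\theta d$ is feasible, the vector $w+\theta\omega$ is non-negative and complementary to its slack, and*

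$$\nabla f(\bar x+\theta d)-\theta\rho d=D'(w+\theta\omega). \tag{2.2}$$

*Proof.* The critical cone $\Gamma$ is given by $(Dd)_i\le0$ for the active indices $i$, with equality if $w_i>0$. Let $d$ maximize $d'Qd$ over the unit vectors of $\Gamma$. The maximum $\rho$ is positive by (F1).

The function $v'Qv-\rho\|v\|^2$ attains its maximum over $\Gamma$ at $d$. Hence $Qd-\rho d=D'\omega$, where $\omega_i=0$ for inactive $i$, $\omega_i\ge0$ for active $i$ with $w_i=0$, and $\omega_i(Dd)_i=0$ for all $i$. Together with $\nabla f(\bar x)=D'w$, this gives the assertions. □

A quadratic penalty is normally inexact. For instance, $x_1-\frac K2(x_1-x_2)^2$ is never maximized over $\Delta\subset\mathbb R^2$ at a point with $x_1=x_2$. The next result says that exactness holds as soon as the penalized equations need no multipliers.

**THEOREM 2.** *Let $q$ be quadratic and $M=\{x\in\Delta: Bx=o\}\neq\emptyset$. Assume that every KKT point of $q$ on $M$ is also a KKT point of $q$ on $\Delta$. Then there is a computable $K$ such that*

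$$q_K(x)=q(x)-\tfrac K2\|Bx\|^2$$

*has on $\Delta$ the same KKT points, local solutions, strict local solutions and global solutions as $q$ has on $M$.*

*Proof.* Let $Q$ be the Hessian of $q$, and let $\Lambda\ge1$ bound $\|Q\|$ as well as $\|\nabla q\|$ on $\Delta$. For an index set $S$, consider the following linear system in $(x,\lambda,\mu)$:

$$\begin{gathered}x\in\Delta,\qquad Bx=o,\qquad x_i=0\ \ (i\notin S),\\ \nabla q(x)-B'\mu\le\lambda e,\ \text{ with equality in the rows } i\in S.\end{gathered} \tag{2.3}$$

Every solution gives a KKT point on $M$. Apply (F2) to the list of all constraints occurring in these systems, together with $e'x=0$, and put $K=3\Lambda^3H^4$.

Suppose that $y\in\Delta$ and a vector $g$ satisfy

$$(\nabla q_K(y)-g)'(z-y)\le0\ \text{ for all } z\in\Delta,\qquad \|By\|+\|g\|<1/H. \tag{2.4}$$

Let $S$ be the support of $y$ and $\mu=KBy$. With a suitable $\lambda$, system (2.3) is violated by at most $\|By\|+\|g\|$. So there is a KKT point $x$ of $q$ on $M$ with

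$$\|y-x\|\le H(\|By\|+\|g\|)\qquad\text{and}\qquad \nabla q(x)'(y-x)\le0 . \tag{2.5}$$

The second inequality is the hypothesis of the theorem.

*KKT points.* Let $y$ be a KKT point of $q_K$ on $\Delta$. For any $x^0\in M$,

$$0\le\nabla q_K(y)'(y-x^0)\le2\Lambda-K\|By\|^2 .$$

Thus (2.4) holds with $g=o$. For the point $x$ in (2.5) we get

$$0\le[\nabla q_K(y)-\nabla q(x)]'(y-x)=(y-x)'Q(y-x)-K\|By\|^2\le(\Lambda H^2-K)\|By\|^2 .$$

Hence $By=o$, and $y$ is a KKT point of $q$ on $M$. The converse is the hypothesis, since $\nabla q_K=\nabla q$ on $M$. As $q_K=q$ on $M$, the global solutions also coincide, and every local solution of $q_K$ on $\Delta$ is one of $q$ on $M$.

*Local solutions.* Suppose that $\bar x$ is a local solution of $q$ on $M$ but not of $q_K$ on $\Delta$. Apply Lemma 1 to $q_K$. It gives a unit vector $d$ in the critical cone $\Gamma$ with

$$\rho=d'Qd-K\beta^2>0,\qquad\text{where }\beta=\|Bd\| .$$

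The cone $\Gamma$ is described by $e'd=0$ and conditions $d_i\ge0$ or $d_i=0$. Let $\tilde d$ be the projection of $d$ onto $\Gamma\cap\ker B$. Then $\|\tilde d\|\le1$, and $\|d-\tilde d\|\le H\beta$ by (F2). By (F1), $\tilde d'Q\tilde d\le0$. Therefore

$$\rho\le2\Lambda H\beta-K\beta^2\le\frac{\Lambda^2H^2}{K}=\frac1{3\Lambda H^2}. \tag{2.6}$$

On the other hand, Lemma 1 shows that $y=\bar x+\theta d$ and $g=\theta\rho d$ satisfy (2.4) for small $\theta>0$. The point $x$ in (2.5) tends to $\bar x$ as $\theta\to0$, so eventually $q(x)\le q(\bar x)$. Expanding $q$ around $x$ gives

$$q(\bar x)+\frac{\theta^2}2\rho=q_K(y)\le q(\bar x)+\frac{\theta^2}2\left[\Lambda H^2(\beta+\rho)^2-K\beta^2\right].$$

Since $K\ge2\Lambda H^2$, this implies $\rho\le2\Lambda H^2\rho^2$, contradicting (2.6).

Finally, a local solution is non-strict if and only if it is a limit of other local solutions with the same value. So the strict local solutions coincide as well. □

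## 3. A standard form which keeps all local solutions

Consider

$$f(x)=\tfrac12x'Qx+c'x\to\max!\qquad\text{subject to } x\in M, \tag{3.7}$$

where $M$ is a non-empty polytope given by $m$ inequalities and any number of equations. The case of a single point is trivial and is left aside.

By linear programming we can pass to the affine hull of $M$, delete the inequalities which bind everywhere, and move an interior point to the origin. Additive constants in $f$ can be restored at the end by adding a multiple of $ee'$ to $A$. So we may assume

$$M=\{x: Dx\le e\},$$

where $D$ has $m$ rows and full column rank. A *KKT pair* $(x,w)$ is defined by $x\in M$, $w\ge o$, $\nabla f(x)=D'w$ and $w'(e-Dx)=0$. Every KKT pair satisfies $e'w=\nabla f(x)'x$, so the multipliers are bounded.

To meet the hypothesis of Theorem 2, we make the multipliers into variables. This idea comes from the exact augmented Lagrangians of Di Pillo and Grippo [7], which build on work of Fletcher; cf. [8]. Those results need regularity assumptions, and the corresponding functions for inequality constraints are not quadratic.

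**THEOREM 3.** *From problem (3.7) one can compute a standard QP of order at most $2m+1$ and a linear map $z\mapsto(x,w)$ with the following properties.*

*(a) The map is a bijection from the KKT points of the standard QP onto the KKT pairs of (3.7), and $z'Az=f(x)$ at these points.*

*(b) A KKT point $z$ is a local (global) solution if and only if $x$ is a local (global) solution of (3.7).*

*Proof.* Write $y=e-Dx$ and $r=\nabla f(x)-D'w$. Choose computable constants $\eta>0$ and $\Omega$ with $\eta\|Q\|<1$ and

$$\Omega>e'y+\tfrac\eta4\|\nabla f(x)\|^2+\|\nabla f(x)\|\,\|x\|\qquad\text{for all }x\in M.$$

We first study

$$G(x,w)=f(x)-w'y-\tfrac\eta2\|r\|^2$$

on the polytope $N=\{(x,w): x\in M,\ w\ge o,\ e'y+e'w\le\Omega\}$. Its gradients are

$$\nabla_xG=2D'w+(I-\eta Q)r,\qquad \nabla_wG=\eta Dr-y .$$

All KKT pairs lie in $N$, satisfy its last constraint strictly, and are KKT points of $G$.

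Conversely, let $(x,w)$ be a KKT point of $G$ on $N$. The direction $(o,-w)$ is feasible. With $g=D'w$ this gives

$$0\le w'y\le\eta\,g'r=\eta\,g'(\nabla f(x)-g)\le\tfrac\eta4\|\nabla f(x)\|^2 . \tag{3.8}$$

In particular $\|g\|\le\|\nabla f(x)\|$. Since $e'w=w'y+g'x$, the last constraint of $N$ is not binding. Hence $\nabla_wG\le o$, which says that $x+\eta r\in M$. So $(r,o)$ is a feasible direction, and

$$0\ge r'\nabla_xG=2g'r+r'(I-\eta Q)r .$$

By (3.8) and the choice of $\eta$, this forces $r=o$ and then $w'y=0$. Thus the KKT points of $G$ are exactly the KKT pairs.

We have $G\le f$ on $N$, with equality at KKT pairs. So the two problems have the same optimal value, and a KKT pair is a local solution for $G$ whenever $x$ is one for $f$. If $x$ is not a local solution, Lemma 1 provides points of $N$ with

$$G(x+\theta d,\,w+\theta\omega)=f(x)+\tfrac{\theta^2}2\rho(1-\eta\rho)>f(x)$$

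for all small $\theta>0$. Then $(x,w)$ is not a local solution either.

It remains to pass to the simplex. Put $D^+=(D'D)^{-1}D'$. Now let $y$ vary freely, define $x=D^+(e-y)$, and set

$$q(y,w)=f(x)+w'(e-Dx)-2w'y-\tfrac\eta2\|\nabla f(x)-D'w\|^2 . \tag{3.9}$$

The coordinates $z=\Omega^{-1}(y,\,w,\,\Omega-e'y-e'w)$ identify the set $\{(y,w)\ge o: e'y+e'w\le\Omega\}$ with $\Delta\subset\mathbb R^{2m+1}$. The equation $y=e-Dx$ takes the form $Bz=o$. It cuts out a copy of $N$, on which $q=G$.

At a KKT pair we have $\nabla_yq=-2w$ and $\nabla_wq=-y$. This gradient is non-positive and orthogonal to $(y,w)$, so the point is a KKT point of $q$ on all of $\Delta$. Theorem 2 applies, and we take $z'Az=q_K(z)$. □

The escape steps in [3, Section 2] test copositivity on a polyhedral cone by decomposing the test into standard ones. A single standard test is enough.

**COROLLARY 4.** *Given a symmetric $n\times n$ matrix $Q$ and an $m\times n$ matrix $D$, one can compute a symmetric matrix of order at most $2m+2n+3$ which is copositive on the non-negative orthant if and only if $v'Qv\ge0$ whenever $Dv\ge o$.*

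*Proof.* Apply Theorem 3 to $-v'Qv$ on $\{v: Dv\ge o,\ v\ge-e,\ e'v\le1\}$, and take $-A$. □

## 4. A standard form which keeps only the global solutions

We start from an auxiliary problem. Let $R$ be a polytope whose first $k\ge1$ coordinates, denoted by $s(u)$, lie in $[0,1]^k$. Let $\ell$ be an affine function with $\ell\ge1$ on $R$, and assume that

$$Z=\{u\in R: s(u)\in\{0,1\}^k\}\neq\emptyset,\qquad \ell(u)\text{ depends only on } s(u)\text{ for }u\in Z. \tag{4.10}$$

For $u\in Z$ we call $s(u)$ the *label* of $u$. The points with a given label form a face of $R$, so every value of $\ell$ on $Z$ is attained at a vertex of $R$. Hence there is a computable $\gamma>0$ such that distinct values of $\ell$ on $Z$ differ by at least $\gamma$.

Identify $R$ with the section $t=1$ of the cone $\hat R=\{(t,tu): t\ge0,\ u\in R\}$, and extend $s$ and $\ell$ linearly. Put

$$p(u,v)=\tfrac12\sum_{i=1}^k\Big[s_i(u)\big(t(v)-s_i(v)\big)+s_i(v)\big(t(u)-s_i(u)\big)\Big],\qquad p(u)=p(u,u).$$

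This bilinear form is non-negative on $\hat R\times\hat R$. For $u,v\in R$ it vanishes if and only if both points lie in $Z$ and have the same label.

The new variables are a current solution $u$, a pair $(a,b)$ which proposes an improvement, and an intermediate copy $v$. They range over the cone

$$C=\{z=(u,a,b,v)\in\hat R^4:\ t(a)=t(b),\ \ \ell(b)\ge\ell(a)+\gamma\,t(a)\}.$$

Define

$$\begin{aligned}T(z)&=t(u)+t(a)+t(v),\\ \Pi(z)&=p(u+a)+p(b+v)+p(v+u),\\ \Psi(z)&=T(z)\left[\ell(u+a+v)-\tfrac\gamma4t(v)\right]+\tfrac\gamma4t(a)^2,\end{aligned}$$

and consider

$$\Phi(z)=\Psi(z)-L\,\Pi(z)\to\max!\qquad\text{subject to } z\in C,\ \ T(z)\le1. \tag{4.11}$$

If $u,u^*\in Z$ and $\ell(u^*)>\ell(u)$, then $\Pi$ vanishes and $\Phi$ increases strictly along the polygonal path

$$(u,o,o,o)\ \to\ (o,u,u^*,o)\ \to\ (o,o,o,u^*)\ \to\ (u^*,o,o,o).$$

The gain on the first segment is of second order, like the penalty for a non-binary $b$. This prevents small infeasible proposals from creating new local solutions. Hiding a search in a homogeneous quadratic term goes back to Murty and Kabadi [17] and is central in [1]. The alternation between copies of a solution resembles Krentel's construction for discrete local search [13].

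To fix $L$, note that each vertex of $C\cap\{T=1\}$ has one of three types:

$$\mathrm U:\ (u,o,o,o),\qquad \mathrm P:\ (o,a,b,o),\qquad \mathrm V:\ (o,o,o,v).$$

Its non-zero components lie in $R$ and have polynomial encoding length. So there is a computable $\delta>0$ such that the value of $p$ at any two such components is either zero or at least $\delta$. Let $\Lambda\ge\gamma$ be a computable bound for $|\nabla\Psi(z)'\xi|$ over all feasible $z$ and $\xi$.

**PROPOSITION 5.** *Assume (4.10) and $L\ge6\Lambda/\delta$.*

*(a) Every non-zero KKT point of (4.11) has the form $(u,o,o,o)$ with $u\in Z$. Its value is $\ell(u)$.*

*(b) The local solutions of (4.11) are exactly the points $(u,o,o,o)$ for which $u$ maximizes $\ell$ over $Z$. All of them are global.*

*Proof.* (a) Let $z$ be a KKT point with $T(z)=1$. Write $z=\sum_j\lambda_j\xi_j$ as a convex combination of vertices of $C\cap\{T=1\}$, with all $\lambda_j>0$. Below, "vertex" means one of these $\xi_j$.

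The KKT condition gives $\nabla\Phi(z)'\xi_j=\nabla\Phi(z)'z$ for all $j$, and this number is non-negative because $o$ is feasible. Writing $\Pi(\cdot,\cdot)$ for the symmetric bilinear form of $\Pi$, we obtain

$$\sum_i\lambda_i\,\Pi(\xi_j,\xi_i)\le\frac{\Lambda}{2L}\le\frac\delta{12}\qquad\text{for all }j. \tag{4.12}$$

Call two vertices *compatible* if $\Pi(\xi_i,\xi_j)=0$. For vertices of the same type, this means that corresponding components lie in $Z$ and have equal labels. For the type pairs U–P, P–V and V–U, it means the same for the components $(u,a)$, $(b,v)$ and $(v,u)$, respectively.

By (4.12), the vertices incompatible with a given one have total weight at most $1/12$. Some type has total weight at least $1/3$; call it heavy. Any two vertices are then compatible with a common vertex of the heavy type. Consequently all vertices of the heavy type carry the same labels, and every vertex is compatible with all of them.

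We shall shift a small weight from a vertex to another point of $C\cap\{T=1\}$. This is a feasible direction, so $\Phi$ cannot have a positive derivative along it. Note that removing part of an argument of $p$ cannot increase $p$. Two shifts are used repeatedly.

* The shift PV goes from $(o,a_0,b_0,o)$ to $(o,o,o,b_0)$. It leaves $p(b+v)$ unchanged and does not increase $p(u+a)$. The derivative of $\Psi$ is
$$\ell(b_0)-\ell(a_0)-\tfrac\gamma4-\tfrac\gamma2t(a)\ge\tfrac\gamma4 .$$
* The shift VU goes from $(o,o,o,v_0)$ to $(v_0,o,o,o)$. It leaves $p(v+u)$ unchanged and does not increase $p(b+v)$. The derivative of $\Psi$ is $\gamma/4$.

*Type V is heavy.* All components in the positions $u$, $b$ and $v$ have the same label. If there is a P-vertex, the shift PV keeps $p(v+u)=0$. Otherwise the shift VU keeps $p(u+a)=0$. Either way $\Phi$ has a positive derivative, a contradiction.

*Type P is heavy.* The components in positions $u,a$ have one common label, and those in positions $b,v$ have another. If there is a U-vertex, shift weight from it to a P-vertex. Then $p(u+a)$ and $p(b+v)$ stay zero, and $p(v+u)$ does not increase. By (4.10), $\ell(u+a+v)$ is unchanged, so $\Psi$ has derivative $\frac\gamma2t(a)>0$. If there is no U-vertex, the shift PV keeps $p(v+u)=0$. Both alternatives are contradictory.

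*Type U is heavy.* All components in positions $u$, $a$ and $v$ have the same label. There is no V-vertex, since the shift VU would keep $p(u+a)=0$.

Suppose that $\tau=t(a)>0$. The value $\nabla\Phi(z)'\xi$ is the same for a U-vertex and for any P-vertex $(o,a_0,b_0,o)$. By (4.10), this equality reads $\frac\gamma2\tau=2L\,p(b_0,b)$. Thus

$$0<p(b_0,b)=\frac{\gamma\tau}{4L}\le\frac{\delta\tau}{24}. \tag{4.13}$$

So each P-vertex is incompatible with P-vertices of total weight at most $\tau/24$. Any two P-vertices are therefore compatible with a common P-vertex. It follows that all components in position $b$ lie in $Z$ and have the same label. But then $p(b_0,b)=0$, contradicting (4.13).

Hence $z=(u,o,o,o)$ with $u\in Z$, and $\Phi(z)=\ell(u)\ge1$.

Finally, a KKT point with $0<T(z)<1$ is a KKT point on the cone $C$. Since $\Phi$ is a quadratic form, $z/T(z)$ would be a KKT point with $T=1$ and value zero. This has just been excluded.

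(b) The origin is not a local solution, because $\Phi(\theta u,o,o,o)=\theta^2\ell(u)>0$ for $u\in Z$ and $0<\theta\le1$. If $u,u^*\in Z$ and $\ell(u^*)>\ell(u)$, then $((1-\theta)u,\theta u,\theta u^*,o)$ is feasible and has value $\ell(u)+\gamma\theta^2/4$. So $(u,o,o,o)$ is not a local solution.

By (a), only the points named in (b) remain. They all have the same value, and a global solution exists. Hence all of them are global solutions. □

**THEOREM 6.** *From any QP with rational data over a non-empty polytope with $m$ inequality constraints, one can compute a standard QP of order at most $32m+5$ and a linear map with the following properties.*

*(a) Every local solution of the standard QP is global.*

*(b) The two problems have the same optimal value.*

*(c) The map sends the set of local solutions of the standard QP onto the set of global solutions of the given QP.*

*Proof.* Normalize the problem as in Section 3. We use the familiar mixed-binary description of its KKT pairs; see, e.g., [22]. Let $\Omega$ bound all slacks on $M$ and all multipliers of KKT pairs. Let $R$ consist of all $(s,x,w)$ with

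$$\nabla f(x)=D'w,\qquad o\le w\le\Omega s,\qquad o\le e-Dx\le\Omega(e-s).$$

This polytope has $4m$ inequalities, which imply $s\in[0,1]^m$. The set $Z$ projects onto the set of KKT pairs.

On $Z$ we have $x'Qx+c'x=e'w$, so $f(x)=\frac12(c'x+e'w)$. Let $\ell$ be this affine function plus a constant which makes $\ell\ge1$ on $R$. If $(s,x,w)$ and $(s,\tilde x,\tilde w)$ both lie in $Z$, then

$$f(\tilde x)-f(x)=\tfrac12(w+\tilde w)'D(\tilde x-x)=0 .$$

Indeed, $w_i+\tilde w_i>0$ implies $s_i=1$, and then constraint $i$ binds at both points. So (4.10) holds.

By Proposition 5, problem (4.11) has properties (a)–(c), up to a known additive constant. It has $16m+2$ inequalities: $4m$ for each copy of $\hat R$, where $t\ge0$ is implied, one for the pair $(a,b)$, and $T\le1$. Apply Theorem 3 to (4.11) and subtract the constant. The resulting order is at most $2(16m+2)+1$. □

## 5. Maximum weight cliques as the only local solutions

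The solutions in Theorem 6 need not be strict, since multipliers need not be unique. For binary problems the multipliers can be supplied explicitly, which gives a one-to-one correspondence. Consider a feasible problem

$$c's\to\max!\qquad\text{subject to } Es\le h,\ \ s\in\{0,1\}^n, \tag{5.14}$$

with rational data, where $E$ has $k$ rows.

**THEOREM 7.** *From (5.14) one can compute a standard QP of order $8n+4k+7$ with the same optimal value, all of whose local solutions are strict and global. A linear map sends them bijectively onto the optimal solutions of (5.14).*

*In particular, for a graph with $n$ nodes and rational weights there is such a standard QP of order $12n+7$ whose local solutions correspond bijectively to the maximum weight cliques.*

*Proof.* After scaling, $c$ is integral. Apply Proposition 5 with

$$R=\{s\in[0,1]^n: Es\le h\},\qquad \ell(s)=c's+\kappa,\qquad \kappa=1+\sum_i|c_i|,\qquad\gamma=1,$$

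and take $L\ge\max_i|c_i|$ as well.

Describe the feasible set of (4.11) by non-negative variables $t_\alpha,s_\alpha,\bar s_\alpha,y_\alpha$ for $\alpha\in\{u,a,b,v\}$, and two non-negative scalars $g,t_0$. The equations are

$$\begin{gathered}s_\alpha+\bar s_\alpha=t_\alpha e,\qquad Es_\alpha+y_\alpha=t_\alpha h,\qquad t_a=t_b,\\ c's_b-c's_a-t_a=g,\qquad t_u+t_a+t_v+t_0=1 .\end{gathered} \tag{5.15}$$

Put $\sigma=s_u+s_a+s_v$, $\bar\sigma=\bar s_u+\bar s_a+\bar s_v$ and $\vartheta=1-t_0$. Define

$$\begin{aligned}q={}&\kappa\vartheta^2+\sum_ic_i\sigma_i(2\vartheta-\sigma_i-\bar\sigma_i)-\tfrac14\vartheta t_v+\tfrac14t_a^2\\&-L\big[(s_u+s_a)'(\bar s_u+\bar s_a)+(s_b+s_v)'(\bar s_b+\bar s_v)+(s_v+s_u)'(\bar s_v+\bar s_u)\big].\end{aligned}$$

Under (5.15) we have $\sigma_i+\bar\sigma_i=\vartheta=T$, and hence $q=\Phi$.

We check the gradient of $q$ at the points allowed by Proposition 5(a). At the point corresponding to $z=o$, it vanishes. At the point corresponding to $(s,o,o,o)$ with $s\in Z$,

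$$\frac{\partial q}{\partial s_{\alpha,i}}=(c_i-\nu_\alpha L)(1-s_i),\qquad \frac{\partial q}{\partial\bar s_{\alpha,i}}=-(c_i+\nu_\alpha L)s_i\qquad(\alpha=u,a,v),$$

where $\nu_u=2$ and $\nu_a=\nu_v=1$. Moreover $\partial q/\partial t_v=-\frac14$ and $\partial q/\partial t_0=-2\ell(s)$, and all other partial derivatives vanish. So the gradient is non-positive and is zero in every positive coordinate. These points are therefore KKT points of $q$ on the whole non-negative orthant.

There are $4(2n+k+1)+2$ variables, and their sum is bounded on the feasible set. Add a slack variable for this bound and rescale to $\Delta$. Theorem 2 now removes the equations (5.15). The resulting standard QP has the local solutions described in Proposition 5(b). They are finitely many, hence strict. Subtracting $\kappa$ and undoing the scaling restores the optimal value.

For cliques, let $c$ be the weight vector and use the $k=n$ constraints

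$$\sum_{j\ne i,\ j\text{ not adjacent to }i}s_j\le n(1-s_i),\qquad i=1,\dots,n. \qquad\square$$

Pardalos and Vavasis [18] asked for the complexity of finding a local solution of a QP over a polytope, and whether the task becomes easier if there is only one. Ahmadi and Zhang [1] proved that the general task is NP-hard. For the second question they proved hardness when the algorithm must also decide whether the local solution is unique [1, Theorem 2.9]. Theorem 7 removes that requirement.

**COROLLARY 8.** *Unless P = NP, no polynomial-time algorithm finds the local solution of every rational standard QP which has exactly one local solution.*

*Proof.* Given a graph, assign weight $2^n+2^{i-1}$ to node $i$. Distinct node sets have distinct weights, and a larger set is always heavier. So there is exactly one maximum weight clique, and it has maximum cardinality. The standard QP of Theorem 7 has exactly one local solution, from which this clique can be read off. □

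The selection dynamics used in [3] can be attracted by a degenerate KKT point which is not a local solution. One might therefore ask for a formulation in which every non-optimal KKT point has a direction of positive curvature inside its own face. This cannot be expected.

**PROPOSITION 9.** *Suppose that from every graph one can compute a rational standard QP with the following two properties. Its optimal value is the clique number. At each KKT point $z$ which is not a global solution, there is a $d$ with $z\pm d\in\Delta$ and $d'Ad>0$. Then NP = coNP.*

*Proof.* Under these assumptions, $z$ is a global solution if and only if it is a KKT point and $A$ is negative semidefinite on

$$\{d: e'd=0,\ d_i=0\text{ whenever }z_i=0\}.$$

Both conditions can be checked in polynomial time. A rational global solution of polynomial encoding length exists [21], and it certifies the exact clique number. Hence the coNP-complete problem of deciding whether the clique number is at most a given integer lies in NP. □

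In particular, unless NP = coNP, Theorems 6 and 7 cannot be strengthened to say that every KKT point is a global solution.
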